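# The Decay Ratio of Activity-Driven SIYS Epidemics on a Typical Contact Schedule: Large-Population Limit and a Freezing Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hota and Gupta bound the decay ratio of the activity-driven A-SIYS and A-SIS epidemics by a spectral radius in which the contacts are averaged out. We determine how far this bound can be lowered when infection probabilities are conditioned on a typical schedule of contacts. We assume that recovery in one step is not certain, and that symptomatic cases occur and are infectious.

For every population we give bounds $\rho_\theta$, $0<\theta\le1$, on the conditional decay ratio, where $\rho_1$ is the known bound. For populations made of finitely many fixed classes we prove a matching lower bound for the exact Markov chain: as the number $n$ of nodes grows, the ratio tends to $\min(1,\min_\theta\rho_\theta)$. An explicit criterion decides whether the minimum over $\theta$ lies below $\rho_1$. When it does, we also find the finite-size correction, of order $1/\log^2 n$, with its exact constant.

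The gap occurs only below the epidemic threshold, but it can be arbitrarily close to one. In the A-SIS model it requires $\beta>e(1-\delta)$. With an asymptomatic stage it can occur at arbitrarily small infection and recovery rates.

## I. Introduction

Activity-driven networks [1] model contacts that change as fast as a disease spreads. Ogura, Preciado and Masuda [2] let infected nodes reduce their contacts, and bounded the decay ratio of the resulting A-SIS epidemic. Hota and Gupta [3] corrected that bound, allowed the number of links to vary between nodes, and introduced the A-SIYS epidemic, in which asymptomatic carriers do not adapt. Their bound is the spectral radius $\rho(\mathcal A)$ of a matrix of mean transition probabilities.

That bound averages over all contact histories, while a population experiences only one. For a given history, infection probabilities are bounded by a product of matrices, the infection propagator [4], [5]. Its growth rate has been approximated for continuous-time SIS dynamics on activity-driven networks [6]. These works do not say how much is gained over $\rho(\mathcal A)$, or whether the exact chain decays faster still.

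We answer both questions for the *quenched* decay ratio $\alpha_q$, which is the decay ratio conditioned on the contact schedule. Under Assumption 1 below, Section II gives a family of upper bounds for every population. Section III shows that, for large populations with finitely many fixed classes, the best of them (capped at one) is exact. Either $\rho(\mathcal A)$ cannot be improved even with full knowledge of the schedule, or the population is *frozen* and the average is dominated by atypical schedules. For frozen populations, Section IV determines $\alpha_q$ up to $o(1/\log^2n)$. Section V shows that an asymptomatic stage permits freezing at rates where the A-SIS epidemic never freezes.

The closest earlier work is in statistical physics. Freezing was found for polymers on trees by Derrida and Spohn [7], and Cook and Derrida [8] used it to predict Lyapunov exponents of sparse random matrices. The form of our correction is the one predicted for fronts by Brunet and Derrida [9]. It has been proved for branching with selection [10] and for the noisy KPP equation [11]. We know of no earlier proof for an epidemic chain or for a product of sparse random matrices.

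We borrow fractional moments and superadditivity from polymer theory [12], the additive martingale from [13], and sine test functions from [9], [14]. Two features need further arguments: the weights of merging transmission paths add, and the exact chain is not monotone, since an earlier infection can block a later one.

## II. Activity-Driven Adaptive Epidemics on a Given Schedule

There are $n\ge2$ nodes. Node $i$ has activity rate $a_i$, adaptation factor $\chi_i$ and acceptance rate $\pi_i$, all in $(0,1]$, and a number of links $m_i\in\{1,\dots,n-1\}$. We split the randomness of the model of [3] into two parts.

**Definition 1.** At each step $t\ge0$, node $i$ draws a uniform $U_i\in[0,1]$, a uniform set of $m_i$ other nodes, and a uniform $V_{ij}\in[0,1]$ for each member $j$ of that set. If $U_i\le a_i$, it makes a *proposal* to each member. All draws are independent, and together they form the *schedule* $\mathcal S$.

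**Definition 2.** Each node is susceptible ($\mathtt S$), asymptomatic ($\mathtt X$) or symptomatic ($\mathtt Y$). A proposal from $i$ to $j$ becomes an edge unless $i$ is symptomatic and $U_i>\chi_ia_i$, or $j$ is symptomatic and $V_{ij}>\pi_j$. In the A-SIYS epidemic the states are then updated as follows.

1. A susceptible node is infected independently by each $\mathtt X$ neighbor with probability $\beta_x$, and by each $\mathtt Y$ neighbor with probability $\beta_y$. If infected, it enters $\mathtt X$.
2. An $\mathtt X$ node enters $\mathtt S$ with probability $\delta_x$, and $\mathtt Y$ with probability $(1-\delta_x)\nu$.
3. A $\mathtt Y$ node enters $\mathtt S$ with probability $\delta_y$.

Each step uses independent uniform *disease variables*: a progression variable for each node and a transmission variable for each ordered pair. In the A-SIS epidemic, newly infected nodes enter $\mathtt Y$ directly, and we write $\beta,\delta$ for $\beta_y,\delta_y$.

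**Assumption 1.** Throughout, $\beta_y,\nu>0$ and $\delta_x,\delta_y<1$. For the A-SIS epidemic, $\beta>0$ and $\delta<1$.

**Definition 3.** Let $z_i(t)$ be the vector of probabilities, given $\mathcal S$, that node $i$ is in each infected state at time $t$. Write $|\cdot|$ for the $\ell^1$ norm. The *quenched decay ratio* is
$$\alpha_q=\inf\{\gamma>0:\ \sup_t\gamma^{-t}|z(t)|<\infty\text{ for every initial state}\}.$$

The decay ratio $\alpha$ of [3] is obtained by using $\mathbb Ez(t)$ in place of $z(t)$.

### A. State Evolution

For the A-SIYS epidemic, put
$$Q=\begin{pmatrix}(1-\delta_x)(1-\nu)&0\\(1-\delta_x)\nu&1-\delta_y\end{pmatrix},\quad \iota=\begin{pmatrix}1\\0\end{pmatrix},\quad b_0=(\beta_x,0),\quad b_1=(\beta_x,\beta_y).$$
For the A-SIS epidemic, put $Q=1-\delta$, $\iota=1$, $b_0=0$ and $b_1=\beta$. Let $q=\rho(Q)$, and let $g_\sigma(\ell)=b_\sigma Q^{\ell-1}\iota$ for $\ell\ge1$ and $\sigma\in\{0,1\}$.

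The letters $c,C$ denote positive constants that may change from line to line. By Assumption 1, for all vectors $p\ge0$ and all $\ell\ge1$,
$$|Qp|\ge c|p|,\quad b_1Qp\ge c|p|,\quad |Q^{\ell-1} p|\le C\ell q^\ell|p|,\quad g_1(\ell+1)\ge cq^\ell. \tag{1}$$

A proposal between $j$ and $i$, in either direction, has *level* 1 for $j$ if it would become an edge with $j$ symptomatic and $i$ susceptible. Otherwise it has level 0 for $j$. If there is a proposal between the two nodes, we say that $j$ has a *contact* with $i$. Its level $\sigma(j,i)$ is the largest level for $j$ of these proposals.

A union bound gives $z(t+1)\le M_tz(t)$, where
$$(M_tz)_i=Qz_i+\sum_{j\text{ in contact with }i\text{ at step }t}\iota\, b_{\sigma(j,i)}z_j. \tag{2}$$
The propagators $M_t$ are i.i.d. Their mean $\mathcal A=\mathbb EM_t$ is the matrix of the linear bound in [3], for either model.

For a state $\xi$ with an infected node, let $\Pi_T(\xi)$ be the probability, given $\mathcal S$, that the epidemic started from $\xi$ is alive at time $T$. By (1), $\Pi_T(\xi)\ge c^T$.

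**Lemma 1.** The ratio $\alpha_q$ and the Lyapunov exponent $\Lambda=\lim_t t^{-1}\log|M_{t-1}\cdots M_0\mathbf 1|$ are almost surely constant. For every $T\ge1$,
$$\frac1T\min_\xi\mathbb E\log\Pi_T(\xi)\le\log\alpha_q\le\Lambda\le\frac1T\mathbb E\log|M_{T-1}\cdots M_0\mathbf 1|.$$

*Proof.* Both $\max_\xi\Pi_t(\xi)$ and $|M_{t-1}\cdots M_0\mathbf 1|$ are submultiplicative along the i.i.d. schedule. By the subadditive ergodic theorem [15], their normalized logarithms converge almost surely to the limit, which is also the infimum, of their means. Moreover $\Pi_t\le|z(t)|\le n\Pi_t$ and $z(t)\le M_{t-1}\cdots M_0\mathbf 1$. This gives everything except the first inequality.

The ratio $\Pi_{(j+1)T}(\xi)/\Pi_{jT}(\xi)$ is a weighted average of the quantities $\Pi_T(\xi')$ for the schedule shifted by $jT$. The weights depend only on earlier steps. By concavity, the expected logarithm of the ratio is at least $\min_{\xi'}\mathbb E\log\Pi_T(\xi')$. Summing over $j$ completes the proof. ∎

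### B. A Family of Upper Bounds

We use the following construction twice. Let $\kappa^0,\kappa^1$ be nonnegative square matrices, with $\kappa^1$ nonzero and irreducible. For $\theta>0$ and $u>\log q$, set
$$K(\theta,u)=\sum_{\sigma=0,1}\kappa^\sigma\sum_{\ell\ge1}\big(e^{-u\ell}g_\sigma(\ell)\big)^\theta. \tag{3}$$
By (1), its spectral radius decreases strictly and continuously from $\infty$ to $0$ as $u$ increases. Let $v(\theta)$ be the value of $u$ at which it equals one, and let $r$ be a positive right eigenvector there. With $v=v(\theta)$, define
$$R_k(p)=\sum_{l,\sigma}\kappa^\sigma_{kl}\,r_l\sum_{\ell\ge1}\big(e^{-v\ell}b_\sigma Q^{\ell-1}p\big)^\theta,\qquad p\ge0. \tag{4}$$
This function is homogeneous of degree $\theta$. It satisfies $R_k(\iota)=r_k$, and $c|p|^\theta\le R_k(p)\le C|p|^\theta$ by (1). Separating the term $\ell=1$ gives
$$R_k(p)=R_k(e^{-v}Qp)+\sum_{l,\sigma}\kappa^\sigma_{kl}R_l(e^{-v}\iota b_\sigma p). \tag{5}$$

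First let $\kappa^\sigma_{ji}$ be the probability that $j$ has a contact of level $\sigma$ with $i$ in one step. With $\bar m_i=m_i/(n-1)$,
$$\kappa^1_{ji}=1-(1-a_i\bar m_i\pi_j)(1-\chi_ja_j\bar m_j),\qquad \kappa^0_{ji}+\kappa^1_{ji}=1-(1-a_i\bar m_i)(1-a_j\bar m_j)$$
for $i\ne j$, and the diagonals vanish. Write $v_n(\theta)$ for the resulting root.

**Theorem 1.** For every population and every $\theta\in(0,1]$, we have $\alpha_q\le e^\Lambda\le e^{v_n(\theta)}$. Furthermore, $e^{v_n(1)}=\rho(\mathcal A)$.

*Proof.* Let $\Phi(z)=\sum_jR_j(z_j)$. Since $\theta\le1$, each $R_j$ is subadditive. Hence (2) and (5) give $\mathbb E\Phi(M_tz)\le e^{\theta v_n(\theta)}\Phi(z)$. Iterating,
$$\mathbb E|M_{T-1}\cdots M_0\mathbf 1|^\theta\le C_ne^{\theta v_n(\theta)T}.$$
Jensen's inequality and Lemma 1 give the bound as $T\to\infty$.

For $\theta=1$, the function $\Phi$ is linear with positive coefficients, and $\Phi(\mathcal Az)=e^{v_n(1)}\Phi(z)$. An eigenvalue of a nonnegative matrix with a positive left eigenvector is its spectral radius. ∎

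## III. A Matching Lower Bound

**Definition 4.** A *class population* has finitely many classes $k$. Class $k$ has $w_kn+O(1)$ nodes, where $w_k>0$, and parameters $(a_k,\chi_k,\pi_k,m_k)$. These and the disease parameters stay fixed as $n\to\infty$.

From now on we consider class populations, and constants do not depend on $n$ or on time. Put $d_k=a_km_k$, and apply (3)–(5) to
$$\kappa^1_{kl}=w_l(\chi_kd_k+\pi_kd_l),\qquad \kappa^0_{kl}=w_l(d_k+d_l)-\kappa^1_{kl}.$$
In one step, a node of class $k$ has on average $(1+O(1/n))\kappa^\sigma_{kl}$ proposals of level $\sigma$ with class $l$. The same holds for contacts. Testing on vectors that are constant on classes shows that $v_n(\theta)\to v(\theta)$. Write $\rho_\theta=e^{v(\theta)}$, so that $\rho(\mathcal A)\to\rho_1$.

We call the population *frozen* if $v'(1)>0$.

**Lemma 2.** The function $v$ has a unique minimizer $\theta_*$ on $(0,1]$. The population is frozen if and only if $\theta_*<1$, and then $v''(\theta_*)>0$. An equivalent condition is
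$$\sum_\sigma(\tilde r^{\top}\kappa^\sigma r)\sum_{\ell\ge1}\frac{g_\sigma(\ell)}{\rho_1^\ell}\log\frac{g_\sigma(\ell)}{\rho_1^\ell}>0, \tag{6}$$
where $\tilde r,r$ are the left and right Perron vectors of $K(1,v(1))$. A frozen population has $\rho_1<\max(\beta_x,\beta_y,1-\delta_x,1-\delta_y)\le1$, with the $x$ terms omitted for A-SIS.

*Proof.* The Perron eigenvalue $\lambda(\theta,u)$ of $K$ is analytic, with $\lambda_u<0$. So $v$ is analytic and $v'=-\lambda_\theta/\lambda_u$. The left side of (6) is $\lambda_\theta(1,v(1))$, which proves that criterion. If $\rho_1$ is at least the stated maximum, then $g_\sigma(\ell)\le\rho_1^\ell$ for all $\ell$, and (6) fails.

Each entry of $K$ is a positive combination of at least two different exponentials in $\theta$, so its logarithm has a positive second derivative. Locally, the entries of $e^{-c\theta^2}K$ are therefore log-convex in $\theta$. The spectral radius of a matrix with log-convex entries is log-convex [16]. Thus $(\log\lambda)_{\theta\theta}>0$.

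At a critical point of $v$ we get $v''=-\lambda_{\theta\theta}/\lambda_u>0$, so there is at most one such point. Finally, $v(\theta)\to\infty$ as $\theta\downarrow0$, because $K(\theta,u)$ then diverges for each fixed $u$. The remaining claims follow. ∎

Write $\rho_*=\rho_{\theta_*}$.

**Theorem 2.** For every class population, $\lim_{n\to\infty}\alpha_q=\min(1,\rho_*)$.

*Proof.* The upper bound follows from Theorem 1 and $\alpha_q\le1$. The frozen case is contained in Theorem 3 below. We therefore assume $v'(1)\le0$, so that $\rho_*=\rho_1$.

*Step 1: reduction to a tree.* Define a random tree in which a vertex of class $k$ has the following children.

- It has one child of class $k$, which represents the same node one step later.
- For each $l$, it has a Poisson($w_ld_l$) number of contacts of class $l$. Each has level 1 with probability $\pi_k$, and level 0 otherwise.
- With probability $a_k$, it has $m_k$ further contacts with independent classes of law $w$. They all have level 1 with probability $\chi_k$, and all have level 0 otherwise.

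Infect the root and run the disease down the tree. Let $N_T$ be the number of infected vertices at depth $T$, and let $\Pi^{\rm tr}_T=\mathbb P(N_T>0\mid\text{tree})$.

Fix $T$. If $\xi$ has more than $\sqrt n$ infected nodes, then $\Pi_T(\xi)\ge1-(1-c^T)^{\sqrt n}\to1$.

Otherwise, choose one infected node and follow its proposals forward in time. Each step of the schedule is independent of the past. By the Poisson approximation of the binomial law, this exploration converges in total variation to the first $T$ levels of the tree.

In the graph of all proposals made before time $T$, any given $j$ edges are present with probability at most $(CT/n)^j$. So with probability $1-O_T(n^{-1/2})$, no path of length at most $2T$ joins the chosen node to another initially infected node. In that case the other infections cannot affect the explored nodes.

All the logarithms involved lie in $[T\log c,0]$. Lemma 1 therefore gives
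$$\liminf_n\log\alpha_q\ge T^{-1}\min\mathbb E\log\Pi^{\rm tr}_T, \tag{7}$$
where the minimum is over the class and state of the root.

*Step 2: the conditional mean.* Let $p_a$ be the vector of infection probabilities of vertex $a$, given the tree. Allow any root vector of norm one. By (5),
$$\mathbb E\sum_{a\text{ at depth }t}|p_a|^s\le C\rho_s^{st},\qquad 1\le s\le2.$$
With $R$ taken at $\theta=1$, the process $W_t=\rho_1^{-t}\sum_{a\text{ at depth }t}R_{k(a)}(p_a)$ is a martingale. It is comparable to $\rho_1^{-t}\mathbb E(N_t\mid\text{tree})$.

Its increment is a sum of conditionally independent centered terms, one for each $a$, with $s$-th absolute moments at most $C\rho_1^{-st}|p_a|^s$. Martingale differences satisfy $\mathbb E|\sum X_j|^s\le2\sum\mathbb E|X_j|^s$ for $1\le s\le 2$ [17]. Hence
$$\mathbb EW_T^s\le CT\exp\big(sT(v(s)-v(1))_+\big).$$
Hölder's inequality gives
$$\mathbb P(W_T\ge W_0/2)\ge\big((W_0/2)^s/\mathbb EW_T^s\big)^{1/(s-1)}.$$
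Since $v'(1)\le0$, we have $(v(s)-v(1))_+=o(s-1)$ as $s\downarrow1$. So for each $\varepsilon>0$ this probability is at least $e^{-\varepsilon T}$ for large $T$, uniformly in the root.

We now raise this probability. By (1), each vertex $a$ has a grandchild whose vector has norm at least $c|p_a|$, namely the same node two steps later. With probability at least $c$, independently over $a$, it has another, through a level 1 contact in the second step. These descendants dominate a supercritical branching process with no deaths.

Thus, with probability tending to one, there are $e^{2\varepsilon T}$ vertices at a common depth at most $C\varepsilon T$ whose vectors have norm at least $e^{-C\varepsilon T}$. Here $C$ does not depend on $\varepsilon$. Their subtrees are independent, so with probability tending to one the preceding event occurs in one of them. As $\varepsilon$ is arbitrary,
$$\mathbb E(N_T\mid\text{tree})\ge\rho_1^Te^{-o(T)}\quad\text{with probability tending to one.} \tag{8}$$

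*Step 3: survival.* Without conditioning, the infected vertices form a finite-type branching process with finite offspring variance, and $c\rho_1^t\le\mathbb EN_t\le C\rho_1^t$. Grouping pairs of vertices by their last common ancestor gives
$$\mathbb EN_T^2\le C\sum_{t\le T}\rho_1^t\rho_1^{2(T-t)}\le CT\max(\rho_1^T,\rho_1^{2T}). \tag{9}$$
By Cauchy–Schwarz, $\Pi_T^{\rm tr}\ge\mathbb E(N_T\mid\text{tree})^2/\mathbb E(N_T^2\mid\text{tree})$. By (8), (9) and Markov's inequality, this is at least $\min(1,\rho_1)^Te^{-o(T)}$ with probability tending to one. We always have $\Pi^{\rm tr}_T\ge c^T$. Letting $T\to\infty$ in (7) completes the proof. ∎

**Remark 1.** The averaged ratio satisfies $\alpha^T\ge\min_\xi\mathbb E\Pi_T(\xi)$. Step 1 and (9) hold for every class population, and $\mathbb P(N_T>0)\ge(\mathbb EN_T)^2/\mathbb EN_T^2$. Hence $\alpha\to\min(1,\rho_1)$. In a frozen population, the exact averaged and quenched decay ratios therefore have different limits.

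## IV. The Finite-Size Correction in the Frozen Phase

**Theorem 3.** For every frozen class population, as $n\to\infty$,
$$\log\alpha_q=\log\rho_*-\frac{\pi^2\theta_*^2\,v''(\theta_*)+o(1)}{2\log^2n}.$$
The Lyapunov exponent $\Lambda$ has the same expansion.

By Lemma 1, it suffices to bound $\Lambda$ from above and $\alpha_q$ from below. Fix $\varepsilon\in(0,1/10)$, on which constants may now depend. Set $T=\lceil\log^5n\rceil$, and take $n$ large.

### A. An Oscillating Test Function

The root $v$ and the eigenvector $r$ extend analytically to complex exponents near $\theta_*$, because the Perron eigenvalue is simple. For real $\theta$ and small $\omega>0$,
$$\operatorname{Im}v(\theta+\mathrm i\omega)=\omega\big(v'(\theta)+O(\omega^2)\big).$$
Since $v'(\theta_*)=0<v''(\theta_*)$, we can choose $\theta=\theta_*+O(\omega^2)$ so that $v:=v(\theta+\mathrm i\omega)$ is real. Then
$$v=\log\rho_*-\tfrac12v''(\theta_*)\omega^2+O(\omega^4). \tag{10}$$

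Define $R_k$ by (4) with the exponent $\theta+\mathrm i\omega$, and let $F_k=\operatorname{Im}R_k$. Because $v$ is real, $F$ satisfies (5).

By (1), the series (4) and its first derivatives in the exponent converge uniformly over $|p|=1$. On that set, $R_k$ is thus within $O(\omega)$ of its value at $\theta_*$, which lies in $[c,C]$. Homogeneity now gives, for $p\neq0$,
$$F_k(p)=\varrho\,e^{\theta\varphi/\omega}\sin\varphi,\qquad \varphi=\omega(\log|p|+\psi). \tag{11}$$
Here $\varrho\in[c,C]$ and $\psi\in[-C,C]$ do not change when $p$ is multiplied by a positive scalar. We call $\varphi$ the *phase* of $p$.

### B. Proof of the Upper Bound

Take
$$\omega=\frac{\pi\theta_*}{(1+3\varepsilon)\log n},\qquad A=n^{(1+\varepsilon)/\theta_*},\qquad B=n^{(1+2\varepsilon)/\theta_*}.$$
Let $f_l(x)=F_l(x\iota)$, and let $x_0$ be a large constant. On $[x_0,B]$ the phase lies in $(0,\pi)$, and
$$\frac{d\log f_l}{d\log x}=\theta+\omega\cot\varphi\le\theta+\frac1{\log x_0-C}<1.$$
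The last inequality uses $\theta_*<1$.

Let $h_l$ equal $f_l$ on $[x_0,B]$, $f_l(x_0)x/x_0$ on $[0,x_0]$, and $f_l(B)$ on $[B,\infty)$. Then $h_l\ge0$ and $h_l(x)/x$ is nonincreasing, so $h_l$ is subadditive. Hence so is
$$H_k(p)=\sum_{l,\sigma}\kappa^\sigma_{kl}\sum_{\ell\ge1}h_l\big(e^{-v\ell}b_\sigma Q^{\ell-1}p\big).$$
This function has three further properties.

(a) Separating the term $\ell=1$ gives $H_k(p)=H_k(e^{-v}Qp)+\sum_{l,\sigma}\kappa^\sigma_{kl}h_l(e^{-v}b_\sigma p)$.

(b) If $x\le e^{-v}A$, then $H_k(x\iota)\le h_k(x)+C\log n$. Indeed, the $\ell$-th argument of $h_l$ is at most $CAe^{-c\ell}\le B$, and $|h_l(y)-f_l(y)|\le C\min(1,y)^\theta$ for $y\le B$. Replacing each $h_l$ by $f_l$ therefore changes the sum by $O(\log n)$, and turns it into $f_k(x)\le h_k(x)+C$.

(c) If $|p|\ge A$, then $H_k(p)\ge cn^{1+\varepsilon}$. Indeed, by (1) the term with $\sigma=1$ and $\ell=2$ has argument at least $cA$, and the sine in (11) is bounded below on $[cA,B]$.

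Put $Z(t)=e^{-vt}M_{t-1}\cdots M_0\mathbf 1$ and $Y_t=\sum_iH_{k(i)}(Z_i(t))$, so that $Y_0\le Cn$. Let $\tau$ be the first time at which some $|Z_i(t)|$ exceeds $A$. On $\{t<\tau\}$, subadditivity, (2), (b) and (a) give
$$\mathbb E(Y_{t+1}\mid M_0,\dots,M_{t-1})\le(1+C/n)Y_t+Cn\log n.$$
Thus $\mathbb EY_{T\wedge\tau}\le CnT\log n$, and (c) yields $\mathbb P(\tau\le T)\le n^{-\varepsilon/2}$.

If $\tau>T$, then $|M_{T-1}\cdots M_0\mathbf 1|\le nAe^{vT}$. In every case this norm is at most $(2n)^{T+1}$. Lemma 1 gives $\Lambda\le v+O(\log^{-4}n)$. Substituting (10) and letting $\varepsilon\downarrow0$ proves the upper bound.

### C. Proof of the Lower Bound

Take $\omega=\pi\theta_*/((1-4\varepsilon)\log n)$, so that $e^{\theta\pi/\omega}\sim n^{1-4\varepsilon}$. Put $V_0=n^{1-3\varepsilon}$ and $N=V_0\log^5n$. Fix a state $\xi$ and an infected node $i_0$. We will find one likely transmission path in the schedule by following at most $N$ *particles*.

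*Step 1: particles and blocked nodes.* At time $t$ the particles occupy distinct nodes, which form a set $\mathcal P_t$. Each carries a *weight* vector. Initially there is one particle at $i_0$, whose weight is the unit vector of the state of $i_0$.

A particle of weight $p$ has a successor of weight $Qp$ at the same node. Through a contact of level $\sigma$, it may also have a successor of weight $\iota b_\sigma p$ at another node. Define
$$D(0)=\mathbf 1,\qquad D(t+1)=M_tD(t)+\mathbf 1_{\mathcal P_t\cup\mathcal P_{t+1}},$$
where the last vector equals one in every coordinate of the indicated nodes. Node $i$ is *blocked* at time $t$ if $|D_i(t)|>1/(2T)$. In particular, occupied nodes are blocked.

A proposal between an occupied node and an unblocked node $i$ is a *candidate*. It is *usable* if it is the only proposal between $i$ and $\mathcal P_t$. Only usable candidates will produce successors. Both $\mathcal P_t$ and $D(t)$ will depend only on the schedule before step $t$.

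By Lemma 2, $\rho_1<1$. Applying (5) with exponent one gives $|\mathcal A^tz|\le Ce^{-ct}|z|$ for $z\geq0$. Hence $\mathbb E|D(t)|\le Cne^{-ct}+CN$.

Let $t_0=\lceil\log^2n\rceil$. By Markov's inequality, with probability at least $1-n^{-\varepsilon}$, at most $n^{1-\varepsilon}$ nodes are blocked at every time in $[t_0,T]$. We abandon the construction if this bound, or one required below, fails.

*Step 2: a surviving particle bounds the exact chain.* We claim that a particle of weight $p$ at time $T$ implies
$$\Pi_T(\xi)\ge|p|/2. \tag{12}$$

Fix the schedule, and let $\gamma(0),\dots,\gamma(T)$ be the nodes of this particle and its ancestors. At step $t$, *mark* the progression variable of $\gamma(t)$ if the path stays, and the transmission variable from $\gamma(t)$ to $\gamma(t+1)$ if it moves.

Let $E$ be the event that the marked variables would carry the infection along the whole path if each new node were susceptible just before the move to it. Then $\mathbb P(E\mid\mathcal S)=|p|$.

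Now condition on all marked variables. At step $t$, every node other than $\gamma(t)$ and $\gamma(t+1)$ is updated with unmarked variables, so its conditional infection probabilities still obey the bound (2). Those of the two exceptional nodes are at most one. By induction, all conditional infection probabilities at time $t$ are at most $D(t)$.

The path moves only to unblocked nodes. So, with conditional probability at least $1-T/(2T)$, every new node is susceptible when required. This proves (12).

*Step 3: a one-step estimate.* Condition on the past at a time $t\ge t_0$. For each particle $a$, class $l$ and level $\sigma$, fix a value $x_{al\sigma}\in[0,L]$ for the corresponding candidates. Put $\mu=\sum\kappa^\sigma_{k(a)l}x_{al\sigma}$. Let $\Sigma$ be the total value of all candidates, and $\Sigma'$ that of the unusable ones. Then
$$\mathbb E\Sigma=(1+O(n^{-\varepsilon}))\mu,\qquad\operatorname{Var}\Sigma\le CL\mu,\qquad\mathbb E\Sigma'\le C\mu N/n. \tag{13}$$

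The first estimate holds because a fraction $O(n^{-\varepsilon})$ of each class is blocked. For the second, $\Sigma$ is a sum over proposing nodes of independent terms in $[0,L\max_k m_k]$. For the third, given a candidate at $i$, the expected number of other proposals between $i$ and $\mathcal P_t$ is at most $CN/n$.

*Step 4: producing many particles.* Until time $t_0$, keep only the particle at $i_0$. Then perform $t_0$ rounds of two steps. In the first step of a round, all particles stay. In the second, they stay and also produce successors through all usable candidates of level 1. We cap their number at $\lceil V_0\rceil$.

Apply (13) with value one at level 1 and value zero at level 0, so that $\mu\ge c|\mathcal P_t|$. The Paley–Zygmund inequality gives $\mathbb P(\Sigma\ge\mu/2)\ge c$, while $\mathbb P(\Sigma'>\mu/4)=o(1)$. So in each round, with conditional probability at least $c$, the number of particles reaches the cap or grows by a factor $1+c$. It never decreases.

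Only $O(\log n)$ successful rounds are needed. Thus there are $\lceil V_0\rceil$ particles at time $3t_0$, except with probability $e^{-c\log^2n}$. By (1), their weights have norm at least $e^{-C\log^2n}$.

*Step 5: maintaining the weights.* The function $e^{\theta\varphi/\omega}\sin\varphi$ increases on $[0,\bar\varphi]$, where $\bar\varphi=\pi-\arctan(\omega/\theta)$. Define $\bar F_k$ by replacing the phase in (11) by the nearest point of $[0,\bar\varphi]$, and put $\bar F_k(0)=0$. Then
$$0\le\bar F_k\le Cn^{1-4\varepsilon},\qquad \bar F_k\ge F_k-Cn^{-1+4\varepsilon}\quad\text{whenever }\varphi\le2\pi. \tag{14}$$
Indeed, $\bar F_k\ge F_k$ for $\varphi\in[-\pi,2\pi]$, and $|F_k|\le Ce^{-\theta\pi/\omega}$ for $\varphi<-\pi$.

Give each particle a *label*, which is a positive multiple of its weight. Its *value* is $\bar F$ of its label. At time $3t_0$, choose labels of value one. Each later step proceeds as follows.

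1. Form all staying successors and all successors through usable candidates. A parent label $p$ gives the labels $e^{-v}Qp$ and $e^{-v}\iota b_\sigma p$.
2. Delete the successors of value zero. Rescale each remaining label so that its phase moves to the nearest point of $[\omega^4,\bar\varphi]$.
3. While the total value exceeds $2V_0$, delete a particle.

The rescaling does not lower any value, and it multiplies a label by at most $e^{\omega^3}$. Afterwards each value is at least $c\omega^4$, so at most $N$ particles remain. If the third operation deletes anything, (14) shows that it leaves a total value of at least $V_0$.

Suppose that the current total value is $V\ge V_0/2$. Let $V'$ be the total value of the staying successors, and let $\mu$ be as in Step 3 for the values of the possible new ones. On current labels $\bar F=F$, and successor phases are at most $\pi+C\omega$. So (5) and (14) give
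$$V'+\mu\ge V-CNn^{-1+4\varepsilon}\ge(1-n^{-\varepsilon})V.$$
Now use (13) with $L=Cn^{1-4\varepsilon}\le Cn^{-\varepsilon}V$. By the inequalities of Chebyshev and Markov,
$$V'+\Sigma-\Sigma'\ge(1-n^{-\varepsilon/3})(V'+\mu),$$
except with probability $Cn^{-\varepsilon/3}$. Since $Tn^{-\varepsilon/3}\to0$, the total value stays above $V_0/2$ until time $T$, except with probability $n^{-c}$.

*Step 6: conclusion.* When the construction succeeds, some particle is present at time $T$. Its label has positive phase, hence norm at least $c$. Its ancestor at time $3t_0$ had a label of norm at most $n^C$ and a weight of norm at least $e^{-C\log^2n}$. In each later step, the ratio of weight to label was multiplied by at least $e^{v-\omega^3}$. By (12),
$$\log\Pi_T(\xi)\ge(v-\omega^3)T-C\log^2n$$
with probability at least $1-n^{-c}$, uniformly in $\xi$. Otherwise we use $\Pi_T(\xi)\ge c^T$.

Lemma 1 gives $\log\alpha_q\ge v-O(\log^{-3}n)$. Substituting (10) and letting $\varepsilon\downarrow0$ completes the proof of Theorem 3. ∎

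## V. Special Cases and Examples

### A. The A-SIS Epidemic

Here the series (3) is geometric, and the results are explicit.

**Corollary 1.** For any A-SIS population, define $\kappa$ by $\rho(\mathcal A)=1-\delta+\kappa\beta$. Then
$$\alpha_q\le\min_{0<\theta\le1}\big((1-\delta)^\theta+\kappa\beta^\theta\big)^{1/\theta}.$$
For given $\beta$ and $\delta$, a frozen class population exists if and only if $\beta>e(1-\delta)$.

*Proof.* With $q=1-\delta$, summing (3) gives $e^{\theta v(\theta)}=q^\theta+\rho(\kappa^1)\beta^\theta$. So $\kappa=\rho(\kappa^1)$, and the bound is Theorem 1.

For a class population, put $x=\beta\rho(\kappa^1)$. Differentiation shows that $v'(1)$ has the sign of
$$q\log q+x\log\beta-(q+x)\log(q+x).$$
This is strictly concave in $x$. It vanishes at $x=0$, where its slope is $\log(\beta/q)-1$. So it is positive for some $x>0$ exactly when $\beta>eq$, and it is then positive for all small $x$. Small activity rates realize such values. ∎

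**Example 1.** Let $\beta=1$, $\delta=0.99$ and $\rho(\mathcal A)=0.41$. Taking $\theta=1/2$ gives $\alpha_q\le(0.1+0.4)^2=0.25$, whatever the size of the population.

**Example 2.** Take one class, with no adaptation, one link per activation and activity rate $(1-\varepsilon)/2$. Let $\beta=1$. As $\delta\uparrow1$, we have $\rho_\theta\to(1-\varepsilon)^{1/\theta}$ for each $\theta$. Hence $\rho_1\to1-\varepsilon$ while $\rho_*\to0$. The gap $\alpha-\alpha_q$ can therefore be arbitrarily close to one.

### B. Impact of the Asymptomatic Stage

By Corollary 1, an A-SIS epidemic with $\delta\le1-1/e$ never freezes. The A-SIYS epidemic has no such restriction.

**Corollary 2.** Suppose that $(1-\delta_x)(1-\nu)=1-\delta_y$, so that the two infected stages have the same mean duration. Take any class population, and multiply its activity rates by $\eta$. As $\eta\downarrow0$,
$$\rho_1-q=\Theta(\eta^{1/2}),\qquad \rho_*-q=O(\eta^{1-\varepsilon})\quad\text{for every }\varepsilon>0.$$
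In particular, the population is frozen for all sufficiently small $\eta$, however small the fixed infection and recovery rates are.

*Proof.* Here $Q$ is a Jordan block, so $g_1(\ell)=\Theta(\ell q^\ell)$ for $\ell\ge2$. Also $g_0\le g_1$, and both $\kappa^\sigma$ are proportional to $\eta$. For fixed $\theta$ and small $x>0$, the spectral radius of $K(\theta,\log q+x)$ is therefore of order $\eta x^{-1-\theta}$. Hence $\rho_\theta-q=\Theta(\eta^{1/(1+\theta)})$. Take $\theta=1$ for the first claim and $\theta$ small for the second. ∎

The simulations in [3] use recovery rate $0.15$ and infection rates at most $0.4$. For these disease parameters $\rho_1>q=0.85$, so by Lemma 2 no class population is frozen. By Theorem 2, knowing the schedule then gives no asymptotic improvement on $\min(1,\rho(\mathcal A))$.

## VI. Discussion and Conclusion

For large class populations under Assumption 1, we have determined how far the decay ratio bound of [3] can be lowered by conditioning on the contact schedule. The best possible value is $\min(1,\rho_*)$, and it improves on $\min(1,\rho_1)$ exactly when (6) holds. In that case the infection propagator gives the decay ratio of the exact chain up to $o(1/\log^2n)$.

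The improvement concerns the long-time tail of the survival probability, with $t\to\infty$ taken before $n\to\infty$. It does not move the epidemic threshold. Our lower bounds do not cover link numbers that grow with $n$, and we have not found the finite-size correction for populations that are not frozen. It would also be useful to know how the best allocation of adaptation and acceptance rates changes when the objective is $\rho_*$ in place of $\rho_1$.

## References

[1] N. Perra, B. Gonçalves, R. Pastor-Satorras and A. Vespignani, "Activity driven modeling of time varying networks," *Sci. Rep.*, vol. 2, 2012.

[2] M. Ogura, V. M. Preciado and N. Masuda, "Optimal containment of epidemics over temporal activity-driven networks," *SIAM J. Appl. Math.*, vol. 79, 2019.

[3] A. R. Hota and K. Gupta, "A generalized SIS epidemic model on temporal networks with asymptomatic carriers and comments on decay ratio," arXiv:2008.00826, 2020.

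[4] B. A. Prakash, H. Tong, N. Valler, M. Faloutsos and C. Faloutsos, "Virus propagation on time-varying networks: Theory and immunization algorithms," in *Proc. ECML PKDD*, 2010.

[5] E. Valdano, L. Ferreri, C. Poletto and V. Colizza, "Analytical computation of the epidemic threshold on temporal networks," *Phys. Rev. X*, vol. 5, 2015.

[6] L. Speidel, K. Klemm, V. M. Eguíluz and N. Masuda, "Temporal interactions facilitate endemicity in the susceptible-infected-susceptible epidemic model," *New J. Phys.*, vol. 18, 2016.

[7] B. Derrida and H. Spohn, "Polymers on disordered trees, spin glasses, and traveling waves," *J. Stat. Phys.*, vol. 51, 1988.

[8] J. Cook and B. Derrida, "Lyapunov exponents of large, sparse random matrices and the problem of directed polymers with complex random weights," *J. Stat. Phys.*, vol. 61, 1990.

[9] É. Brunet and B. Derrida, "Shift in the velocity of a front due to a cutoff," *Phys. Rev. E*, vol. 56, 1997.

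[10] J. Bérard and J.-B. Gouéré, "Brunet–Derrida behavior of branching-selection particle systems on the line," *Comm. Math. Phys.*, vol. 298, 2010.

[11] C. Mueller, L. Mytnik and J. Quastel, "Effect of noise on front propagation in reaction-diffusion equations of KPP type," *Invent. Math.*, vol. 184, 2011.

[12] F. Comets, *Directed Polymers in Random Environments*. Springer, 2017.

[13] J. D. Biggins, "Martingale convergence in the branching random walk," *J. Appl. Probab.*, vol. 14, 1977.

[14] J. Berestycki, N. Berestycki and J. Schweinsberg, "The genealogy of branching Brownian motion with absorption," *Ann. Probab.*, vol. 41, 2013.

[15] J. F. C. Kingman, "Subadditive ergodic theory," *Ann. Probab.*, vol. 1, 1973.

[16] J. F. C. Kingman, "A convexity property of positive matrices," *Quart. J. Math.*, vol. 12, 1961.

[17] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, 1965.
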